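\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[sort]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{\LARGE \bf Convergence of Off-Policy Multi-Step TD-Learning with\\ Arbitrary Neural Network Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies off-policy $n$-step TD-learning when the function approximator is a neural network of any finite size, or more generally a piecewise analytic map, whose parameters are kept in a box. We prove that for almost every reward there is a finite horizon beyond which the value estimates converge with probability one from every initialization. No overparameterization, realizability, convexity, rank, or reversibility condition is needed. For ReLU circuits with $m$ parameters and $L$ layers, a horizon $\tilde O(mL/(1-\gamma))$ suffices after a small random perturbation of the reward, and this order is optimal up to logarithmic factors. The analysis has two parts. The first establishes an error bound for nonlinear least squares with a generic target and uses it to construct a potential for the mean TD dynamics. The second treats the model-free algorithm and gives the matching lower bound.
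\end{abstract}

\section{Introduction}
Value-based reinforcement learning (RL)~\cite{sb} relies on temporal-difference (TD) learning~\cite{sutton} to evaluate policies. TD-learning may fail when bootstrapping, off-policy data, and function approximation are used together, a combination known as the deadly triad. Deep RL agents often bootstrap after $n$ steps instead of one, and experiments show that longer returns make them more stable~\cite{hasselt}.

For linear function approximation, this effect is understood. Lee~\cite{lee} proved that off-policy $n$-step TD-learning converges once $n$ exceeds a finite threshold, and that its limit approaches the least-squares approximation of the value function at the rate $\gamma^n$. Related thresholds appear in~\cite{chen,carvalho,lim}. These proofs show that a matrix is stable or that an operator is a contraction. Neither argument extends to a general neural network, which has many equilibria, typically degenerate and non-isolated.

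With nonlinear approximation, even on-policy TD-learning can diverge~\cite{tvr}. Convergence guarantees are available for reversible chains~\cite{ollivier}, for wide or lazily trained networks~\cite{cai,agazzi}, for two-layer mean-field limits~\cite{settai}, and under strong convexity or contraction hypotheses~\cite{asadi,werf}. Other results change the update~\cite{maei}, add normalization and regularization~\cite{gallici}, or remove bootstrapping~\cite{tadic}. The closest work is that of Brandfonbrener and Bruna~\cite{bb}. They prove that the on-policy mean dynamics converge for large $n$ if the tangent kernel is uniformly well conditioned. This requires the Jacobian to have rank equal to the number of states at every parameter. They identify the long-term goal as giving TD-learning the guarantees that are available in supervised learning. To our knowledge, it has remained open whether any finite horizon achieves this for a general network.

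It is not enough to observe that the mean $n$-step update is within $O(\gamma^n)$ of a gradient. Near a degenerate stationary set, an arbitrarily small rotation can create a cycle of fixed amplitude, and Section~\ref{sec:lower} contains a polynomial approximator that cycles for every finite $n$. We show that such behavior is confined to a null set of rewards, and we determine the horizon needed to rule it out. The results fall into two parts.
\begin{enumerate}
\item Model-based deterministic dynamics: We prove a Lipschitz error bound for the outputs of any piecewise analytic model with a random target (Theorem~\ref{thm:generic}). From it we construct a potential for the $n$-step dynamics (Theorem~\ref{thm:potential}). For almost every reward and large $n$, the TD solutions are in one-to-one correspondence with the stationary value vectors of supervised regression on the true value function, and lie within $O(\gamma^n)$ of them (Theorem~\ref{thm:solutions}).

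\item Model-free stochastic algorithm: For almost every reward, projected off-policy $n$-step TD-learning converges for all sufficiently large $n$ (Theorem~\ref{thm:main}, the main result). For ReLU circuits with $m$ parameters and $L$ layers and a slightly perturbed reward, the horizon is $\tilde O(mL/(1-\gamma))$, with logarithmic dependence on the number of states. Some circuits need $\Omega(mL/(1-\gamma))$ for an open set of rewards (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|x\|_D:=\|D^{1/2}x\|$. The length of an interval $I$ is $|I|$. An \emph{arc} is a locally absolutely continuous curve. Constants in $O(\cdot)$ bounds on complexity are absolute, and $\tilde O(\cdot)$ hides logarithmic factors.

\subsection{Markov decision process}
Consider a finite Markov decision process (MDP) with $S$ states, reward $r(s,a,s')$, and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P^\pi$, expected reward vector $R^\pi$, and value function $V^\pi=(I-\gamma P^\pi)^{-1}R^\pi$. The behavior policy $\beta$ satisfies $\beta(a|s)>0$ whenever $\pi(a|s)>0$. Initial states are sampled from an arbitrary positive distribution $d^\beta$. Set $D:=\mathrm{diag}(d^\beta)$ and $d:=\min_s d^\beta(s)$, so that $S\le 1/d$.

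``Almost every reward'' refers to Lebesgue measure on $R^\pi\in\R^S$. For quantitative statements, fix $\sigma\in(0,1]$. The \emph{$\sigma$-perturbation} of a reward is $r(s,a,s')+\sigma X(s)$, where the $X(s)$ are independent, uniform on $[-1,1]$, and drawn once before learning. It changes each entry of $V^\pi$ by at most $\sigma/(1-\gamma)$.

\subsection{Nonlinear function approximation}
The approximator is a map $\theta\mapsto V_\theta\in\R^S$ on the box $\Theta:=[-B,B]^m$, where $B\ge1$ is arbitrary. The following assumption is in force throughout.

\begin{assumption}\label{as:main}
The box is covered by $Q$ cells
\[
C_q=\{\theta: c_{q,i}(\theta)\ge0,\ i=1,\ldots,p\},
\]
whose constraints include the $2m$ constraints $B\pm\theta_j\ge0$. The functions $c_{q,i}$ are real analytic on $\R^m$, and there are real analytic maps $V^q:\R^m\to\R^S$ such that:
\begin{enumerate}
\item $V_\theta=V^q_\theta$ for $\theta\in C_q$;
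\item for $\theta\in C_q\cap C_{q'}$ and every state $s$, the vector $\nabla V^{q'}_\theta(s)-\nabla V^q_\theta(s)$ belongs to
\[
N_q(\theta):=\mathrm{span}\{\nabla c_{q,i}(\theta):c_{q,i}(\theta)=0\}.
\]
\end{enumerate}
\end{assumption}

The approximator is \emph{piecewise polynomial of degree $\Delta$} if all $c_{q,i}$ and $V^q$ are polynomials of degree at most $\Delta$. We fix $M\ge1$ such that $|V_\theta(s)-V^\pi(s)|\le M$ and $\|\nabla V^q_\theta(s)\|\le M$ for all $q$, $s$, and $\theta\in C_q$. When the reward is perturbed, $M$ is chosen to be valid for every $X$.

By a \emph{network} we mean a finite computation of $V_\theta(s)$ from $\theta$ and state-dependent constants, using everywhere analytic operations and ReLU gates. This includes tanh, GELU, softmax attention, max-pooling, and layer normalization with a positive offset. A \emph{ReLU circuit} uses only additions, multiplications, and $U$ ReLU gates arranged in $L$ layers, where the input of a gate depends on $\theta$ and earlier layers. It has degree $\Delta$ if its gate inputs and its output have degree at most $\Delta$ whenever each gate is replaced by the identity or by zero.

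\begin{lemma}\label{lem:networks}
Every network satisfies Assumption~\ref{as:main}. For a ReLU circuit, one can take $p=SU+2m$ and $\ln Q=O(mL\ln(2SU\Delta))$.
\end{lemma}
\begin{proof}
Each $\theta\in\Theta$ determines a pattern $q$, which labels a gate at a state ``on'' if its input is positive and ``off'' otherwise. Freeze the on gates to the identity and the off gates to zero. This defines $V^q$ and analytic frozen gate inputs. Let $C_q\subseteq\Theta$ be the set where these inputs are nonnegative for on gates and nonpositive for off gates. By induction along the computation, the frozen and actual networks agree on $C_q$.

At $\theta\in C_q\cap C_{q'}$, another induction shows that the two frozen gradients of every node agree modulo $N_q(\theta)$. Analytic operations, and gates with equal labels, apply the same linear map to both gradients. A gate with different labels has input zero. The $q$-gradient of that input then lies in $N_q(\theta)$, and hence so do both output gradients.

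Finally, $SU$ polynomials of degree $\Delta$ in $m$ variables have $O(SU\Delta)^m$ sign patterns~\cite{bpr}. Applying this bound one layer at a time, as in~\cite{bartlett}, gives the bound on $Q$.
\end{proof}

\subsection{Review of tame geometry}
A set or function is called \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and the analytic functions restricted to compact boxes, and it is closed under first-order definitions. We use three published facts.

\emph{(F1) Finiteness}~\cite{vdm}. A definable set has a finite cylindrical decomposition into $C^1$ cells. It has finitely many connected components, and two points of a component are joined by an arc within it. In a definable family of subsets of $\R$, the number of boundary points is uniformly bounded. In a definable family of functions of one variable, each member is $C^1$ and monotone between a uniformly bounded number of points.

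\emph{(F2) Preparation}~\cite{lr,vds}. The domain of a definable function $\varphi(\lambda,t)$, $t\in\R$, is covered by finitely many definable sets on each of which
\[
\varphi(\lambda,t)=a(\lambda)|t-t_0(\lambda)|^{\rho}\,u(\lambda,t).
\]
Here $\rho$ is a rational constant, $t\ne t_0(\lambda)$, and $1/2\le u\le2$.

\emph{(F3) Quantifier elimination}~\cite[Thm.~14.16]{bpr}. Consider a formula in $p'$ real polynomials of degree at most $\Delta'$, with a bounded number of free variables and a bounded number of quantifier blocks, of sizes $k_1,\ldots,k_j$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(2p'\Delta')^{O(k_1\cdots k_j)}$.

\section{Multi-step Bellman operator}
The $n$-step Bellman operator satisfies
\[
T^n(v)=V^\pi+\gamma^n(P^\pi)^n(v-V^\pi).
\]
To work in Euclidean coordinates, define
\begin{gather*}
f(\theta):=D^{1/2}V_\theta,\qquad y:=D^{1/2}V^\pi,\\
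E_n:=\gamma^nD^{1/2}(P^\pi)^nD^{-1/2},\qquad E_\infty:=0.
\end{gather*}
Since $\|(P^\pi)^nv\|_D\le\|v\|_\infty\le d^{-1/2}\|v\|_D$, we have
\begin{equation}\label{eq:E}
\|E_n\|\le\gamma^n/\sqrt d.
\end{equation}
Let $J_q(\theta)$ be the Jacobian of $D^{1/2}V^q_\theta$. The weights $d^\beta(s)$ sum to one, so $\|f(\theta)-y\|\le M$ and $\|J_q(\theta)\|\le M$ on $C_q$.

For a target $x\in\R^S$, define the supervised loss and its generalized gradient by
\begin{align*}
F(\theta,x)&:=\tfrac12\|f(\theta)-x\|^2,\\
\partial F(\theta,x)&:=\{J^T(f(\theta)-x):J\in{\cal J}(\theta)\}+{\cal N}(\theta).
\end{align*}
Here ${\cal J}(\theta):=\mathrm{conv}\{J_q(\theta):\theta\in C_q\}$, and ${\cal N}(\theta)$ is the normal cone of $\Theta$. The map $\partial F$ is definable, has convex values, and has a closed graph. Assumption~\ref{as:main} gives
\begin{equation}\label{eq:span}
\partial F(\theta,x)\subseteq J_q(\theta)^T(f(\theta)-x)+N_q(\theta),\quad\theta\in C_q.
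\end{equation}
The next lemma is the conservative chain rule of~\cite{bp} in our setting.

\begin{lemma}\label{lem:chain}
Let $\theta(t)$ be an arc in $\Theta$. Then $f(\theta(t))$ is an arc. For almost every $t$ and every $q$ with $\theta(t)\in C_q$, we have $\dot f=J_q\dot\theta$ and $\dot\theta\perp N_q$. In particular,
\[
\ip{g}{\dot\theta}=\ip{f-x}{\dot f}\quad\text{for all }x\text{ and all }g\in\partial F(\theta,x).
\]
\end{lemma}
\begin{proof}
A segment in $\Theta$ meets each cell in finitely many closed intervals, so $f$ is $M$-Lipschitz. Two arcs have the same derivative almost everywhere on the set where they coincide. Apply this to $V_{\theta(t)}$ and $V^q_{\theta(t)}$, and to $c_{q,i}(\theta(t))$ and $0$. The last identity follows from~\eqref{eq:span}.
\end{proof}

On $C_q$, the mean $n$-step TD direction is
\begin{multline}\label{eq:mean}
\sum_s d^\beta(s)\big(T^n(V_\theta)-V_\theta\big)(s)\,\nabla V^q_\theta(s)\\
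=-J_q(\theta)^T(I-E_n)(f(\theta)-y).
\end{multline}
Accordingly, for any $S\times S$ matrix $E$, we consider the \emph{system operator}
\[
H_E(\theta):=\partial F\big(\theta,\,y+E(f(\theta)-y)\big)
\]
and the dynamics
\begin{equation}\label{eq:DI}
\dot\theta\in-H_E(\theta).
\end{equation}
Its equilibrium set is ${\cal Z}_E:=\{\theta\in\Theta:0\in H_E(\theta)\}$. The set of \emph{$n$-step TD solutions} is
\[
{\cal V}_n:=\{V_\theta:\theta\in{\cal Z}_{E_n}\}.
\]
At a TD solution, $\theta$ is stationary for regression on its own target $T^n(V_\theta)$. For linear features and interior $\theta$, this is the projected $n$-step Bellman equation of~\cite{lee}. The set ${\cal V}_\infty$ consists of the stationary value vectors of regression on $V^\pi$.

\section{Gradient operator}
This section concerns only the supervised loss. We show that, for most targets, two nearly stationary parameters with nearly equal losses have nearly equal outputs, however far apart the parameters are.

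\begin{definition}[Regular target]\label{def:regular}
Let $\eta\in(0,1]$. The target $y$ is \emph{$\eta$-regular} if
\begin{multline}\label{eq:regular}
\eta\|f(\theta)-f(\theta')\|\le|F(\theta,y+w)-F(\theta',y+w)|\\
+\|\zeta\|+\|\zeta'\|
\end{multline}
for all $\theta,\theta'\in\Theta$, $\|w\|\le\eta$, $\zeta\in\partial F(\theta,y+w)$, and $\zeta'\in\partial F(\theta',y+w)$.
\end{definition}

If $V_\theta=\Phi\theta$ with $\Phi$ of full column rank, then $\|f(\theta)-f(\theta')\|^2\le\ip{\zeta-\zeta'}{\theta-\theta'}$. Every target is then regular, with $\eta=\min\{1,\lambda_{\min}(\Phi^TD\Phi)^{1/2}\}$. In general,~\eqref{eq:regular} is a quantitative real counterpart of Teissier's idealistic Bertini theorem~\cite{teissier}. Our proof follows the curve-selection approach to quantitative Sard theorems~\cite{yc}, and needs two lemmas about curves.

\begin{definition}
A function $\varphi$ on ${\cal T}\subseteq[-1,1]$ is \emph{$K_0$-tame} if one can delete at most $K_0$ points from $\R$ so that the rest of $\cal T$ is a union of some of the resulting open intervals, and on each of these intervals:
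\begin{enumerate}
\item $\varphi$ is $C^1$ and monotone;
\item every open subinterval $I$ on which $\varphi$ has no zero contains points $t_1<t_2$ with
\begin{equation}\label{eq:doubling}
t_2-t_1\ge|I|/K_0,\qquad\big|\ln|\varphi(t_2)/\varphi(t_1)|\big|\le K_0.
\end{equation}
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:tame}
The members of a definable family of functions on subsets of $[-1,1]$ are $K_0$-tame for a common $K_0$. If the graph of $\varphi$ is described by a quantifier-free formula in nonzero polynomials whose degrees sum to at most $N\ge1$, then one can take $K_0=O(N^4)$.
\end{lemma}
\begin{proof}
For a definable family, the first property is (F1). Delete also the boundary points of the fibers of the sets in (F2). Then $I$ lies in one such fiber, so $t_0(\lambda)\notin I$. Let $t_1,t_2$ be the endpoints of the middle third of $I$. Their distances to $t_0(\lambda)$ differ by a factor of at most two, which gives~\eqref{eq:doubling}.

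For the second claim, let $\Psi(t,u)=\sum_{i=0}^Na_i(t)u^i$ be the product of the distinct irreducible factors of the polynomials in the formula. The graph has empty interior, so $\Psi(t,\varphi(t))=0$. Delete the real roots of the leading coefficient and of the discriminant of $\Psi$ in $u$. Over each remaining interval, the real roots form disjoint analytic branches, and every polynomial in the formula has constant sign on each branch. Thus the interval either misses $\cal T$, or $\varphi$ is a single branch on it. A critical point of a nonconstant branch is a common zero of an irreducible factor and its nonzero $t$-derivative. By B\'ezout's theorem there are at most $N^2$ of these. Deleting their abscissas gives the first property with $O(N^2)$ points.

Put $N':=(N+1)^2$. The nonzero $a_i$ have fewer than $N'$ complex roots in total. Hence $I$ contains a closed interval $I'$ of length $|I|/(3N')$ at distance at least $|I'|$ from all of them. On $I'$, each nonzero $|a_i|$ varies by a factor of at most $2^N$. At each $t\in I'$, the terms $a_i(t)\varphi(t)^i$ sum to zero, so the two largest in absolute value are nonzero and within a factor $N$ of each other. Among $N'$ equally spaced points of $I'$, two points $t_1<t_2$ yield the same pair of indices $i<j$. For them,
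\[
(N^24^N)^{-1}\le|\varphi(t_2)/\varphi(t_1)|^{j-i}\le N^24^N
\]
and $t_2-t_1\ge|I|/(3N'^2)$. This proves~\eqref{eq:doubling}.
\end{proof}

\begin{lemma}\label{lem:selection}
Let ${\cal A}\subseteq[-1,1]\times\R^k$ be compact and definable, with fibers ${\cal A}_t$ and projection $\cal T$. Let $\varphi_j$ be finitely many continuous definable functions on $\cal A$. There are $K_0$-tame functions $\hat\varphi_j$ on $\cal T$ such that, for almost every $t\in\cal T$, a single point $x\in{\cal A}_t$ satisfies $\hat\varphi_j(t)=\varphi_j(t,x)$ for all $j$.

The constant $K_0$ is uniform over definable families of such data. If $\cal A$ is defined without quantifiers by $p'$ polynomials of degree at most $\Delta'$, and each $\varphi_j$ is a ratio of polynomials of degree at most $\Delta'$ with denominator nonzero on $\cal A$, then $\ln K_0=O(k\ln(2p'\Delta'))$.
\end{lemma}
\begin{proof}
The support function of a compact set is differentiable almost everywhere. Thus, for each $t\in\cal T$ and almost every $v\in\R^k$, the function $\ip vx$ has a unique minimizer on ${\cal A}_t$. By Fubini's theorem, we can fix $v$ so that this holds for almost every $t$. Put
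\[
{\cal Y}_j:=\{(t,\ip vx,\varphi_j(t,x)):(t,x)\in{\cal A}\}\subseteq\R^3.
\]
Let $\hat\varphi_j(t)$ be the last coordinate of the lexicographically smallest point of ${\cal Y}_j$ above $t$. Whenever the minimizer $x$ is unique, $\hat\varphi_j(t)=\varphi_j(t,x)$ for all $j$.

The construction is definable with $v$ as an additional parameter, so Lemma~\ref{lem:tame} gives a uniform $K_0$. In the polynomial case, apply (F3) to ${\cal Y}_j$, which involves one block of $k$ quantifiers. Apply it again to the lexicographic minimum, which involves a bounded number of variables. The resulting degrees sum to $(2p'\Delta')^{O(k)}$, and Lemma~\ref{lem:tame} applies.
\end{proof}

\begin{theorem}[Generic error bound]\label{thm:generic}
There is a constant $K\ge1$, depending only on the approximator and its box, such that under the $\sigma$-perturbation of any reward and for every $\eta\in(0,1]$,
\[
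{\mathbb P}(y\text{ is not }\eta\text{-regular})\le\frac{KB\eta}{\sigma d^5}.
\]
If the approximator is piecewise polynomial of degree $\Delta$, then
\begin{equation}\label{eq:K}
\ln K=O(\ln Q+m\ln(p\Delta)).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to a line.} Write $y=y_0+AX$, where $A=\sigma D^{1/2}(I-\gamma P^\pi)^{-1}$. For every $b\in\R^S$,
\[
\|b\|^2=\ip{A^Tb}{A^{-1}b}\le\|A^Tb\|_\infty\frac{2S}{\sigma\sqrt d}\|b\|.
\]
Hence some column $a$ of $A$ satisfies
\begin{equation}\label{eq:column}
|\ip ba|\ge c\|b\|,\qquad c:=\sigma\sqrt d/(2S).
\end{equation}
For a violation of~\eqref{eq:regular}, put
\begin{align*}
b&:=f(\theta)-f(\theta')\ne0,\\
\Gamma&:=F(\theta,y+w)-F(\theta',y+w)\\
&\phantom{:}=\tfrac12\|f(\theta)\|^2-\tfrac12\|f(\theta')\|^2-\ip b{y+w}.
\end{align*}
Fix a column $a$ and all the other coordinates of $X$, so that $y=\bar y+ta$ with $t\in[-1,1]$. We bound the measure of the set of $t$ that admit a violation satisfying~\eqref{eq:column}.

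\emph{Step 2: reduction to $O(m)$ variables.} Choose cells $C_q\ni\theta$ and $C_{q'}\ni\theta'$. By~\eqref{eq:span}, there are indices $i_1,\ldots,i_m$ and $\mu\in\R^m$ with
\begin{gather}
\zeta=J_q(\theta)^T(f(\theta)-y-w)+\sum_{l=1}^m\mu_l\nabla c_{q,i_l}(\theta),\label{eq:zeta}\\
\mu_lc_{q,i_l}(\theta)=0,\qquad l=1,\ldots,m.\label{eq:compl}
\end{gather}
The same holds for $\zeta'$ with primed data. Call the list of cells and indices the \emph{type} of the violation. There are at most $Q^2p^{2m}$ types.

Project $w$ orthogonally onto the span of $b$ and the columns of $J_q(\theta)$ and $J_{q'}(\theta')$. This preserves $\Gamma$ and the expressions~\eqref{eq:zeta}, and does not increase $\|w\|$. We may therefore write
\begin{equation}\label{eq:w}
w=\xi_0b+J_q(\theta)\xi+J_{q'}(\theta')\xi'.
\end{equation}
For a fixed type, regard $b,w,\Gamma,\zeta,\zeta'$ as the functions of $t$ and
\[
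x:=(\theta,\theta',\mu,\mu',\xi_0,\xi,\xi')\in\R^{6m+1}
\]
given by these formulas. For $\tau>0$, let ${\cal A}$ consist of the $(t,x)$ that satisfy $|t|\le1$, $\theta\in C_q$, $\theta'\in C_{q'}$,~\eqref{eq:column},~\eqref{eq:compl} and its primed version, and
\begin{gather*}
\|x\|\le1/\tau,\qquad\|b\|\ge\tau,\qquad\|w\|\le\eta,\\
\max\{|\Gamma|,\|\zeta\|,\|\zeta'\|\}\le\eta\|b\|.
\end{gather*}
This set is compact. As $\tau\downarrow0$, its projection $\cal T$ increases and eventually contains any given $t$ with a violation of this type. It suffices to bound the measure of $\cal T$ independently of $\tau$.

\emph{Step 3: differentiation along a selection.} On $\cal A$, define $h:=\ip ba$ and $u:=\Gamma/h$. Then $|h|\ge c\tau$ and $|u|\le\eta/c$. Apply Lemma~\ref{lem:selection} to $h$, $u$, and the coordinates of $\theta,\theta',w$. These are $2m+S+2$ functions.

The data form a definable family with parameters $(\bar y,a,c,\eta,\tau,D^{1/2})$, so $K_0$ depends only on the approximator and its box. In the polynomial case, $\cal A$ is defined by $O(p)$ polynomials of degree at most $4\Delta+2$, so $\ln K_0=O(m\ln(p\Delta))$.

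Up to finitely many points, $\cal T$ is a union of at most $2(2m+S+2)K_0$ open intervals on which all the selected functions are $C^1$ and monotone. Fix one such interval $I$ and drop the hats. The relations $\theta\in C_q$, $\theta'\in C_{q'}$, $h=\ip ba$, and $uh=\Gamma$ hold almost everywhere on $I$, and hence everywhere by continuity. For almost every $t$, there are also $\zeta,\zeta'$ as in~\eqref{eq:zeta}--\eqref{eq:compl} with norms at most $\eta|h|/c$. Lemma~\ref{lem:chain} gives
\[
\dot\Gamma=\ip\zeta{\dot\theta}-\ip{\zeta'}{\dot\theta'}-h-\ip b{\dot w}.
\]
Substituting this in $\dot u=\dot\Gamma/h-u\dot h/h$ yields
\begin{equation}\label{eq:key}
1\le|\dot u|+\frac\eta c\Big(\|\dot\theta\|+\|\dot\theta'\|+\Big|\frac{\dot h}h\Big|\Big)+\frac{\|\dot w\|}c.
\end{equation}
Integrate~\eqref{eq:key} between the points $t_1,t_2$ that~\eqref{eq:doubling} provides for $h$. By monotonicity, $u$ has variation at most $2\eta/c$, each coordinate of $\theta$ and $\theta'$ at most $2B$, each coordinate of $w$ at most $2\eta$, and $\ln|h|$ at most $K_0$. Therefore,
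\[
|I|\le K_0\,\frac\eta c\,(2+4mB+K_0+2S)\le9mBSK_0^2\,\frac\eta c.
\]

\emph{Step 4: summation.} Sum over the intervals, the types, and the $S$ columns. Since $t$ has density $1/2$ and $2m+S+2\le5mS$, the probability of a violation is at most
\[
90m^2Q^2p^{2m}K_0^3\,\frac{BS^4\eta}{\sigma\sqrt d}.
\]
Taking $K:=90m^2Q^2p^{2m}K_0^3$ and using $S\le1/d$ proves both claims.
\end{proof}

Letting $\eta\downarrow0$ and covering $\R^S$ by countably many cubes, we see that almost every reward has a target that is $\eta$-regular for some $\eta>0$.

\section{System operator}
The dynamics~\eqref{eq:DI} are generally not a gradient flow, because the target moves with the output. Regularity implies that, up to an error proportional to the size of the update, the output is a Lipschitz function of one scalar, the supervised loss. A target that depends on one scalar can be absorbed into a potential by integration by parts.

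\begin{theorem}[Potential]\label{thm:potential}
Suppose that $y$ is $\eta$-regular and
\begin{equation}\label{eq:small}
\|E\|\le\frac{\eta^2}{16SM^2}.
\end{equation}
Then there is a Lipschitz function $W:\Theta\to\R$ with the following properties.
\begin{enumerate}
\item Along every arc in $\Theta$, for almost every $t$ and all $g\in H_E(\theta(t))$,
\begin{equation}\label{eq:potential}
|\dot W-\ip g{\dot\theta}|\le\tfrac12\|g\|\|\dot\theta\|.
\end{equation}
\item The sets $f({\cal Z}_E)$ and $W({\cal Z}_E)$ are finite.
\item Every solution of~\eqref{eq:DI} satisfies $\dot W\le-\frac12\|\dot\theta\|^2$ almost everywhere, and $f(\theta(t))$ converges to a point of $f({\cal Z}_E)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\varepsilon:=\|E\|$, $w(\theta):=E(f(\theta)-y)$, and
\[
\ell(\theta):=F(\theta,y),\qquad e(\theta):=\min\{\|g\|:g\in H_E(\theta)\}.
\]
By~\eqref{eq:small}, $\|w(\theta)\|\le\varepsilon M\le\eta/4$.

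\emph{Step 1: the output lies near a curve.} Fix $\theta,\theta'$, and put $b:=f(\theta)-f(\theta')$ and $w:=w(\theta)$. The set $\partial F(\theta,y+w)$ contains a vector of norm $e(\theta)$. Since $\|w-w(\theta')\|\le\varepsilon\|b\|$, the set $\partial F(\theta',y+w)$ contains a vector of norm at most $e(\theta')+\varepsilon M\|b\|$. Moreover,
\[
F(\theta,y+w)-F(\theta',y+w)=\ell(\theta)-\ell(\theta')-\ip bw.
\]
Apply~\eqref{eq:regular} and absorb $2\varepsilon M\|b\|\le\eta\|b\|/2$ into its left side. With $\kappa:=2/\eta$, this gives
\begin{equation}\label{eq:pair}
\|f(\theta)-f(\theta')\|\le\kappa\big(|\ell(\theta)-\ell(\theta')|+e(\theta)+e(\theta')\big).
\end{equation}
Following McShane's extension formula~\cite{mcshane}, define $\psi:\R\to\R^S$ coordinatewise by
\[
\psi_s(u):=\inf_{\theta'\in\Theta}\big\{f_s(\theta')+\kappa|u-\ell(\theta')|+\kappa e(\theta')\big\}.
\]
Each coordinate is $\kappa$-Lipschitz. Taking $\theta'=\theta$ gives $\psi_s(\ell(\theta))\le f_s(\theta)+\kappa e(\theta)$, while~\eqref{eq:pair} gives $\psi_s(\ell(\theta))\ge f_s(\theta)-\kappa e(\theta)$. With $\Lambda:=\kappa\sqrt S$, the curve $\psi$ is thus $\Lambda$-Lipschitz, and
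\begin{equation}\label{eq:curve}
\|f(\theta)-\psi(\ell(\theta))\|\le\Lambda e(\theta).
\end{equation}

\emph{Step 2: the potential.} The function $z(u):=E(\psi(u)-y)$ is $\varepsilon\Lambda$-Lipschitz. Set $z':=0$ where its derivative does not exist, and define
\begin{multline*}
W(\theta):=\ell(\theta)-\ip{z(\ell(\theta))}{f(\theta)-y}\\
+\int_0^{\ell(\theta)}\ip{z'(u)}{\psi(u)-y}\,du.
\end{multline*}
This function is Lipschitz on $\Theta$. Along an arc, $\dot\ell=0$ almost everywhere on the set of times at which $\ell$ lies in any given null set, so the usual chain rule applies to $z(\ell)$ and to the integral~\cite{serrin}. Since $\dot\ell=\ip{f-y}{\dot f}$, we get
\[
\dot W=\ip{f-y-z(\ell)}{\dot f}-\ip{z'(\ell)}{f-\psi(\ell)}\dot\ell.
\]
By Lemma~\ref{lem:chain}, $\ip g{\dot\theta}=\ip{f-y-w(\theta)}{\dot f}$ for all $g\in H_E(\theta)$. Subtracting gives
\[
\dot W-\ip g{\dot\theta}=\ip{E(f-\psi(\ell))}{\dot f}-\ip{z'(\ell)}{f-\psi(\ell)}\dot\ell.
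\]
We have $\|\dot f\|\le M\|\dot\theta\|$ and $|\dot\ell|\le M^2\|\dot\theta\|$. By~\eqref{eq:curve}, the right side has absolute value at most
\[
\varepsilon(\Lambda M+\Lambda^2M^2)\,e(\theta)\|\dot\theta\|\le\frac{8\varepsilon SM^2}{\eta^2}\|g\|\|\dot\theta\|.
\]
Together with~\eqref{eq:small}, this proves~\eqref{eq:potential}.

\emph{Step 3: equilibria.} Along an arc in ${\cal Z}_E$, taking $g=0$ gives $\dot W=0$ and $\dot\ell=\ip{w(\theta)}{\dot f}$. Also, $f=\psi(\ell)$ by~\eqref{eq:curve}. Hence
\[
\|\dot f\|\le\Lambda|\dot\ell|\le\varepsilon M\Lambda\|\dot f\|.
\]
Since $\varepsilon M\Lambda<1$, it follows that $\dot f=0$. The set ${\cal Z}_E$ is definable, so by (F1) both $f$ and $W$ are constant on each of its finitely many components.

\emph{Step 4: convergence.} For a solution of~\eqref{eq:DI}, take $g=-\dot\theta$ in~\eqref{eq:potential}. This gives the descent inequality, and hence $\int_0^\infty\|\dot\theta\|^2dt<\infty$. Suppose $t_j\to\infty$ and $\theta(t_j)\to\bar\theta$. There are $t_j'\in[t_j,t_j+1]$ at which~\eqref{eq:DI} holds, with $\dot\theta(t_j')\to0$ and $\theta(t_j')\to\bar\theta$. The graph of $H_E$ is closed, so $\bar\theta\in{\cal Z}_E$. The limit set of $f(\theta(t))$ is therefore a connected subset of a finite set, and so is a single point.
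\end{proof}

We next identify the possible limits. The following theorem is the nonlinear analogue of the bias bound in~\cite{lee}. Generic finiteness and smooth dependence of stationary points are familiar in semialgebraic optimization~\cite{dil}. Here they hold for the outputs, although the stationary parameters need not be isolated.

\begin{theorem}[TD solutions]\label{thm:solutions}
For almost every reward, ${\cal V}_\infty$ is a finite set $\{v_1,\ldots,v_N\}$. Moreover, there is a constant $C$ such that, for all sufficiently large $n$, the set ${\cal V}_n$ has exactly $N$ elements $v_1^n,\ldots,v_N^n$, and
\[
\|v_i^n-v_i\|_D\le C\gamma^n\|v_i-V^\pi\|_D,\qquad i=1,\ldots,N.
\]
\end{theorem}
\begin{proof}
Consider the definable set
\[
\Sigma:=\{(x,f(\theta)):\theta\in\Theta,\ 0\in\partial F(\theta,x)\}.
\]
Theorem~\ref{thm:generic}, and Theorem~\ref{thm:potential} with $E=0$, show that its fiber is finite for almost every $x$. Take a $C^1$ cell decomposition. Over each open cell of the base, $\Sigma$ is then a union of disjoint graphs of $C^1$ maps $\phi_1,\ldots,\phi_N$. Almost every $y$ lies in such a cell. Fix a ball around $y$ on which all $\phi_i$ are $C_0$-Lipschitz.

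Let $\varepsilon:=\|E_n\|$ be so small that $C_0\varepsilon\le1/2$ and $\varepsilon M$ is less than the radius of this ball. A vector $x$ with $\|x-y\|\le M$ belongs to $f({\cal Z}_{E_n})$ exactly when
\[
x=\phi_i(y+E_n(x-y))\quad\text{for some }i.
\]
For each $i$, the right side is a contraction of $\{\|x-y\|\le M\}$ into itself, so it has a unique fixed point $x_i$. These points are distinct because the graphs are disjoint. Finally,
\[
\|x_i-\phi_i(y)\|\le C_0\varepsilon\big(\|x_i-\phi_i(y)\|+\|\phi_i(y)-y\|\big).
\]
By~\eqref{eq:E}, the claim holds with $C=2C_0/\sqrt d$.
\end{proof}

Thus, for large $n$, bootstrapping creates no additional solutions and destroys none. Each solution has at most $1+C\gamma^n$ times the error of its supervised counterpart.

\section{Off-policy multi-step TD-learning based on the system operator}
Algorithm~\ref{algo:TD} is the importance-weighted $n$-step TD-learning algorithm analyzed in~\cite{lee}, with the same independent sampling oracle. The feature vector is replaced by the gradient of the approximator, and the parameters are clipped to $\Theta$. For a network, the required gradient is the one returned by backpropagation with ${\rm ReLU}'(0)=0$. The step-sizes are deterministic and satisfy
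\begin{equation}\label{eq:steps}
\alpha_k>0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.
\end{equation}

\begin{algorithm}[h]
\caption{Nonlinear off-policy $n$-step TD-learning}\label{algo:TD}
\begin{algorithmic}[1]
\State Choose $\theta_0\in\Theta$.
\For{$k=0,1,\ldots$}
\State Choose a cell $C_q$ containing $\theta_k$.
\State Draw $s_0\sim d^\beta$ afresh, and follow $\beta$ for $n$ steps.
\State Compute
\begin{align*}
\rho&=\textstyle\prod_{j=0}^{n-1}\pi(a_j|s_j)/\beta(a_j|s_j),\\
G&=\textstyle\sum_{j=0}^{n-1}\gamma^jr(s_j,a_j,s_{j+1})+\gamma^nV_{\theta_k}(s_n),\\
h_k&=\rho\,(G-V_{\theta_k}(s_0))\nabla V^q_{\theta_k}(s_0).
\end{align*}
\State Set $\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k+\alpha_kh_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We use the following special case of a stochastic approximation theorem.

\begin{lemma}[{\cite[Thm.~3.2]{davis}}]\label{lem:SA}
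Let $H$ be a set-valued map on $\Theta$ with convex values. Let $\theta_{k+1}=\theta_k+\alpha_k(g_k+\xi_k)\in\Theta$ with~\eqref{eq:steps}. Suppose that:
\begin{enumerate}
\item $g_k$ is bounded and $\sum_k\alpha_k\xi_k$ converges;
\item $\mathrm{dist}(g_{k_j},-H(\bar\theta))\to0$ whenever a subsequence $\theta_{k_j}$ converges to $\bar\theta$;
\item a continuous function $W$ takes finitely many values on $H^{-1}(0)$, is nonincreasing along solutions of $\dot\theta\in-H(\theta)$, and is nonconstant along those that start outside $H^{-1}(0)$.
\end{enumerate}
Then every limit point of $\theta_k$ lies in $H^{-1}(0)$.
\end{lemma}

\begin{theorem}[Convergence]\label{thm:main}
Fix any approximator satisfying Assumption~\ref{as:main}, any transition law, and any $\gamma$, $\pi$, $\beta$, and $d^\beta$ as above. For almost every reward, there is a finite $n^*$ with the following property.

For every $n\ge n^*$, the set ${\cal V}_n$ is finite. For every $\theta_0\in\Theta$ and all step-sizes satisfying~\eqref{eq:steps}, the estimates $V_{\theta_k}$ of Algorithm~\ref{algo:TD} converge with probability one to an element of ${\cal V}_n$.

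Moreover, let $\delta\in(0,1)$. For the $\sigma$-perturbation of any reward, with probability at least $1-\delta$ one can take
\begin{equation}\label{eq:nstar}
n^*=\left\lceil\frac{2}{\ln(1/\gamma)}\ln\frac{4KBM}{\sigma\delta d^6}\right\rceil,
\end{equation}
where $K$ is the constant of Theorem~\ref{thm:generic}. For a ReLU circuit, $\ln K=O(mL\ln(2mSU\Delta))$.
\end{theorem}
\begin{proof}
For almost every reward, $y$ is $\eta$-regular for some $\eta>0$. By~\eqref{eq:E}, the matrix $E_n$ then satisfies~\eqref{eq:small} for all large $n$. For the perturbed reward, take $\eta:=\sigma\delta d^5/(KB)$. Theorem~\ref{thm:generic} gives $\eta$-regularity with probability at least $1-\delta$. For $n\ge n^*$ as in~\eqref{eq:nstar},
\[
\|E_n\|\le\frac1{\sqrt d}\Big(\frac{\eta d}{4M}\Big)^2\le\frac{\eta^2}{16SM^2}.
\]
The bound on $K$ follows from~\eqref{eq:K} and Lemma~\ref{lem:networks}. In both cases Theorem~\ref{thm:potential} applies, and it remains to check Lemma~\ref{lem:SA} with $H=H_{E_n}$.

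The projection gives $\theta_{k+1}=\theta_k+\alpha_k(h_k-\nu_k)$, where $\nu_k\in{\cal N}(\theta_{k+1})$ and $\|\nu_k\|\le\|h_k\|$. For fixed $n$, the vectors $h_k$ are bounded by a deterministic constant. Let $g_k$ be the conditional expectation of $h_k-\nu_k$ given the past and the chosen cell, and let $\xi_k:=h_k-\nu_k-g_k$. Then $\sum_k\alpha_k\xi_k$ is an $L^2$-bounded martingale. Thus the first condition holds almost surely.

Suppose $\theta_{k_j}\to\bar\theta$. There are finitely many cells and they are closed, so the cell chosen at step $k_j$ contains $\bar\theta$ for large $j$. By importance sampling, the conditional mean of $h_{k_j}$ is~\eqref{eq:mean}. Also, for large $j$, every possible value of $\theta_{k_j+1}$ is so close to $\bar\theta$ that its normal cone is contained in ${\cal N}(\bar\theta)$. The conditional mean of $\nu_{k_j}$ therefore lies in ${\cal N}(\bar\theta)$. Continuity of $f$ and of each $J_q$ now gives the second condition.

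A solution that starts outside $H^{-1}(0)$ is not constant, so the third condition follows from Theorem~\ref{thm:potential}. Consequently, all limit points of $V_{\theta_k}$ lie in the finite set ${\cal V}_n$. Since $V_{\theta_{k+1}}-V_{\theta_k}\to0$, there is exactly one.
\end{proof}

For example, consider a fully connected ReLU network with $m$ trainable weights, $L$ hidden layers, inputs in $[-1,1]$, and $|r|\le1$. Then $U\le m$, $\Delta\le L+1$, and $\ln M=O(L\ln(2mB)+\ln\frac1{1-\gamma})$. Hence
\[
n^*=O\left(\frac{mL\ln(2mS)+L\ln B+\ln\frac1{(1-\gamma)\sigma\delta d}}{1-\gamma}\right).
\]
The size of the box and the size of the perturbation enter only through logarithms. The conclusion also applies to the algorithm without projection on the event that its iterates stay in $\Theta$, since the two algorithms then coincide.

\section{Lower bound on the sampling horizon}\label{sec:lower}
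For well-conditioned linear features, the required horizon grows at most logarithmically with the number of parameters. We now show that the factor $mL$ above is necessary for ReLU circuits. The construction uses the rotation of a three-state chain, as does the spiral example of~\cite{tvr}, together with bit extraction~\cite{bartlett}.

\begin{theorem}[Lower bound]\label{thm:lower}
For all integers $j,L\ge1$, there are a three-state on-policy problem and a ReLU circuit with $m=2j+2$, $L$ layers, $U=4jL$, $\Delta=5$, and $B=2$ for which the following holds. Let the reward satisfy $\|V^\pi\|_\infty\le1/2$, and let $n$ be a positive integer, not divisible by three, with
\begin{equation}\label{eq:lower}
n\le\frac{(jL-2)\ln2}{\ln(1/\gamma)}.
\end{equation}
From a nonempty open set of initial parameters, $V_{\theta(t)}$ does not converge under~\eqref{eq:DI} with $E=E_n$. From the same set, the estimates of Algorithm~\ref{algo:TD} fail to converge with probability at least $1/2$ whenever~\eqref{eq:steps} holds and $\sum_k\alpha_k^2$ is sufficiently small.
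\end{theorem}
\begin{proof}
Use one action, the transitions $s\mapsto s+1$ modulo three, and uniform $d^\beta$. Let $\omega:=e^{2\pi i/3}$. Every real vector has the form $v(s)=\bar v+\re(\omega^sz)$, where $\bar v$ is its mean and $z\in\mathbb C$. In these coordinates, $\|v\|_D^2=\bar v^2+|z|^2/2$, and $P^\pi$ multiplies $z$ by $\omega$. The complex coordinate $Y$ of $V^\pi$ satisfies $|Y|\le1$.

\emph{The circuit.} Let $\mathrm{clip}(x):={\rm ReLU}(x+1)-{\rm ReLU}(x-1)-1$. From a scalar parameter $x_0$, compute
\[
b_l:=\mathrm{clip}(2x_{l-1}),\qquad x_l:=4x_{l-1}-3b_l,\qquad l\le L.
\]
The recursion maps each of $(-1,-1/2)$ and $(1/2,1)$ onto $(-1,1)$. Thus every pattern $(b_1,\ldots,b_L)\in\{\pm1\}^L$ occurs on an open interval of $x_0$, on which no gate input vanishes. From $j$ parameters, we obtain $jL$ digits and form $\sum_{l=1}^{jL}2^{-l}b_l$. Use two such sums as the real and imaginary parts of a number $b$. There is an open set of these $2j$ parameters on which $b$ is constant and
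\[
|b-Y|\le\sqrt2\,2^{-jL}.
\]
Start them in this set. Their gradients vanish, so they never move.

Write the other two parameters as $re^{i\phi}\in\mathbb C$, and set
\begin{align*}
V_\theta(s)&:=\re\big(\omega^s(\chi(r)e^{i\phi}+b)\big),\\
\chi(r)&:=(5r-5r^3+2r^5)/2.
\end{align*}
This is a polynomial of degree five in those two parameters. We have $\chi(1)=1$, $\chi'(1)=0$, and $\chi''(1)=5$.

\emph{The mean dynamics.} Put $a:=1-\gamma^n\omega^n$ and $\Omega:=a(\chi(r)+(b-Y)e^{-i\phi})$. In polar coordinates,~\eqref{eq:mean} gives
\begin{equation}\label{eq:polar}
\dot r=-\tfrac12\chi'(r)\re\Omega,\qquad\dot\phi=-\frac{\chi(r)}{2r^2}\im\Omega.
\end{equation}
Condition~\eqref{eq:lower} means $2^{-jL}\le\gamma^n/4$. Since $|a|\le2$, we obtain $|\Omega-a|\le\gamma^n/\sqrt2$ at $r=1$. On the other hand, $\re a>1$ and $|\im a|=\sqrt3\gamma^n/2$. Hence there is an annulus $|r-1|\le\epsilon$ on which $\chi(r)\ge1/2$, $(r-1)\dot r\le0$, and $\dot\phi$ has constant sign and is bounded away from zero. A trajectory that starts with $|r-1|<\epsilon/2$ stays in this annulus and winds forever. Its value vector does not converge.

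\emph{The algorithm.} The increments are bounded by a constant times $\alpha_k$. By Taylor's theorem, there is a constant $C$ such that, for small step-sizes,
\[
(r_k-1)^2+C\sum_{l\ge k}\alpha_l^2,
\]
stopped on leaving the annulus, is a nonnegative supermartingale. The maximal inequality bounds the exit probability by $1/4+C\epsilon^{-2}\sum_k\alpha_k^2$, which is at most $1/2$ when $\sum_k\alpha_k^2$ is small. If there is no exit, the unwrapped angle $\phi_k$ equals $\sum_{l<k}\alpha_l\dot\phi(\theta_l)$ plus an almost surely convergent martingale and a convergent remainder. It therefore diverges with vanishing increments, and $V_{\theta_k}$ does not converge.
\end{proof}

For this circuit, $\ln M=O(L)$. The hypothesis on the reward holds for every $\sigma$-perturbation of zero with $\sigma=(1-\gamma)/2$. Theorems~\ref{thm:main} and~\ref{thm:lower} thus determine the worst-case horizon for ReLU circuits as $\tilde\Theta(mL/\ln(1/\gamma))$. The circuit contains fixed constants, and we do not claim this lower bound for networks in which every weight is trained.

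The same calculation shows that two hypotheses of Theorem~\ref{thm:main} cannot be dropped. Let the chain stay in place with probability $3/4$ and advance otherwise. Then~\eqref{eq:polar} holds with $a=1-\gamma^n\lambda^n$, where $\lambda=(3+\omega)/4$. The number $\lambda/\bar\lambda+\bar\lambda/\lambda=11/7$ is not an algebraic integer, so $\lambda/\bar\lambda$ is not a root of unity. Hence $\re a>0$ and $\im a\ne0$ for every $n$.
\begin{enumerate}
\item \emph{Exceptional rewards exist.} With zero reward and $b=0$, the circle $r=1$ is an attracting cycle for every finite $n$, even though $V^\pi$ is representable.
\item \emph{The parameters must be bounded.} Let $b=g(x_1)+ig(x_2)$, where $x_1,x_2\in\R$ are parameters and $g$ is a real entire function whose critical values are dense in $[-1,1]$. Such a $g$ exists by Hermite interpolation at the integers. For every $n$ and every reward with $\|V^\pi\|_\infty\le1/2$, we can choose critical points $x_1,x_2$ with $|a||b-Y|<|\im a|$. These parameters do not move, and $r=1$ is a periodic orbit.
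\end{enumerate}

\section{Conclusion}
We have shown that a finite sampling horizon makes off-policy TD-learning converge with any piecewise analytic approximator on a bounded box, for almost every reward. For large horizons, its solutions match the stationary value vectors of supervised regression one for one. For ReLU circuits, we have determined the worst-case horizon up to logarithmic factors.

The guarantee is asymptotic and concerns the value estimates, not the parameters. As in supervised learning, the limit need not be a global minimizer. We give no sample complexity bound, and the variance of the importance ratio can grow exponentially with $n$. Explicit bounds on $K$ for non-polynomial activations, and the extension to a single Markovian trajectory, remain open.

\begin{thebibliography}{99}
\bibitem{sb} R.~S. Sutton and A.~G. Barto, \emph{Reinforcement Learning: An Introduction}, 2nd ed. MIT Press, 2018.
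\bibitem{sutton} R.~S. Sutton, ``Learning to predict by the methods of temporal differences,'' \emph{Machine Learning}, vol.~3, 1988.
\bibitem{hasselt} H.~van Hasselt, Y.~Doron, F.~Strub, M.~Hessel, N.~Sonnerat, and J.~Modayil, ``Deep reinforcement learning and the deadly triad,'' arXiv:1812.02648, 2018.
\bibitem{lee} D.~Lee, ``Analysis of off-policy multi-step TD-learning with linear function approximation,'' arXiv:2402.15781, 2024.
\bibitem{chen} Z.~Chen, S.~Khodadadian, and S.~T. Maguluri, ``Finite-sample analysis of off-policy natural actor-critic with linear function approximation,'' \emph{IEEE Control Systems Letters}, vol.~6, 2022.
\bibitem{carvalho} D.~S. Carvalho, P.~A. Santos, and F.~S. Melo, ``Multi-Bellman operator for convergence of Q-learning with linear function approximation,'' arXiv:2309.16819, 2023.
\bibitem{lim} H.-D. Lim and D.~Lee, ``Analysis of off-policy $n$-step TD-learning with linear function approximation,'' arXiv:2502.08941, 2025.
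\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Trans. Automatic Control}, vol.~42, 1997.
\bibitem{ollivier} Y.~Ollivier, ``Approximate temporal difference learning is a gradient descent for reversible policies,'' arXiv:1805.00869, 2018.
\bibitem{cai} Q.~Cai, Z.~Yang, J.~D. Lee, and Z.~Wang, ``Neural temporal-difference and Q-learning provably converge to global optima,'' arXiv:1905.10027, 2019.
\bibitem{agazzi} A.~Agazzi and J.~Lu, ``Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes,'' arXiv:1905.10917, 2019.
\bibitem{settai} H.~Settai, T.~Kozuno, and S.~Ito, ``On the convergence of semi-gradient TD: A mean field perspective,'' arXiv:2610.20014, 2026.
\bibitem{asadi} K.~Asadi, S.~Sabach, Y.~Liu, O.~Gottesman, and R.~Fakoor, ``TD convergence: An optimization perspective,'' in \emph{NeurIPS}, 2023.
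\bibitem{werf} I.~van der Werf, S.~Rozada, and A.~G. Marques, ``A contraction framework for stochastic operators with bootstrapping: Application to TD learning,'' arXiv:2609.29961, 2026.
\bibitem{maei} H.~R. Maei, C.~Szepesv\'ari, S.~Bhatnagar, D.~Precup, D.~Silver, and R.~S. Sutton, ``Convergent temporal-difference learning with arbitrary smooth function approximation,'' in \emph{NeurIPS}, 2009.
\bibitem{gallici} M.~Gallici \emph{et al.}, ``Simplifying deep temporal difference learning,'' in \emph{ICLR}, 2025.
\bibitem{tadic} V.~B. Tadi\'c, ``Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema,'' arXiv:0907.1020, 2009.
\bibitem{bb} D.~Brandfonbrener and J.~Bruna, ``Geometric insights into the convergence of nonlinear TD learning,'' in \emph{ICLR}, 2020.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
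\bibitem{bartlett} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian, ``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks,'' \emph{J. Machine Learning Research}, vol.~20, 2019.
\bibitem{vdm} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, 1996.
\bibitem{lr} J.-M. Lion and J.-P. Rolin, ``Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles,'' \emph{Ann. Inst. Fourier}, vol.~47, 1997.
\bibitem{vds} L.~van den Dries and P.~Speissegger, ``O-minimal preparation theorems,'' in \emph{Model Theory and Applications}, Quaderni di Matematica, vol.~11, 2002.
\bibitem{bp} J.~Bolte and E.~Pauwels, ``Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning,'' \emph{Mathematical Programming}, vol.~188, 2021.
\bibitem{teissier} B.~Teissier, ``The hunting of invariants in the geometry of discriminants,'' in \emph{Real and Complex Singularities, Oslo 1976}. Sijthoff and Noordhoff, 1977.
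\bibitem{yc} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem{mcshane} E.~J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, 1934.
\bibitem{serrin} J.~Serrin and D.~E. Varberg, ``A general chain rule for derivatives and the change of variables formula for the Lebesgue integral,'' \emph{Amer. Math. Monthly}, vol.~76, 1969.
\bibitem{dil} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, ``Generic minimizing behavior in semialgebraic optimization,'' \emph{SIAM J. Optimization}, vol.~26, 2016.
\bibitem{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee, ``Stochastic subgradient method converges on tame functions,'' \emph{Found. Comput. Math.}, vol.~20, 2020.
\end{thebibliography}

\end{document}
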